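# A SHORT PROOF OF THE LINEAR SCALARIZATION THEOREMS FOR QUASI EFFICIENT SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Gutiérrez's characterizations by linear scalarization of the weak and Henig proper quasi efficient solutions of a multiobjective optimization problem under generalized convexity assumptions. We give a short self-contained proof. Each necessary condition is obtained by separating the origin from an open convex subset of the objective space. Each sufficient condition holds because a nonzero linear form changes sign near the origin. In the subconvexlike cases, the results are proved as published. In the graph-convex case, an example shows that the published statement is false without a correction: the scalarized error must be computed over the interiors of the domination sets. We prove the corrected statement without the original qualification condition. The published conclusion follows whenever each domination set lies in the closure of its interior.

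**Keywords.** Generalized convexity; Linear scalarization; Multiobjective optimization; Quasi efficient solution; Separation theorem.

## 1. INTRODUCTION

Quasi solutions go back to Loridan, who studied them for scalar problems in [9] and for multiobjective problems in [10]. More general versions were considered by Gutiérrez et al. [5, 6] and Huerga et al. [8]. Later, Gutiérrez [4] unified these notions by letting the domination set be an arbitrary set $C(x,x_0)$ that depends on the two points being compared.

The work [4] culminates in a characterization by linear scalarization of weak quasi efficient solutions [4, Theorem 5.3] and of quasi efficient solutions that are proper in the sense of Henig [7], see [4, Theorem 5.4]. We regard this characterization, with the necessary conditions [4, Theorems 5.1 and 5.2] behind it, as the main theorem of that paper. The limit results of [4, Section 4] are not considered here.

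The only earlier proof that we know is the original one. When $\operatorname{int}C(\cdot,x_0)$ is graph-convex, it separates two sets in the product of the decision and objective spaces. This yields two multipliers, and a qualification condition and a case analysis are used to show that the relevant one is nonzero. The sufficient conditions pass through a chain of auxiliary results.

Our purpose is to show that none of this is needed. The key observation is that, in the graph-convex case, the set
$$\bigcup_{x\in S}\big(f(x)-f(x_0)+\operatorname{int}C(x,x_0)\big)$$
is itself open and convex, so it suffices to separate it from the origin. The tools are classical. Separation in the image space is the method of Fan, Glicksberg and Hoffman [2] (see [3] for its exact scope), and sets with convex closure were studied systematically by Breckner and Kassay [1]. For subconvexlike mappings we use the argument behind the theorems of the alternative of Yang et al. [13, 14], and we claim no novelty for that step.

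In Section 2, we recall the definitions and prove the only lemma required. In Section 3, we derive the necessary conditions, the sufficient conditions and the two characterizations. We also show that [4, Theorem 5.1] and case (A1) of [4, Theorem 5.3] fail as printed, so for them we prove a corrected statement. Nothing from [4] is used except its definitions.

## 2. PRELIMINARIES

We write $\operatorname{int}M$ and $\operatorname{cl}M$ for the interior and the closure of a set $M$, and $\operatorname{cone}M:=\bigcup_{t\ge0}tM$. The set $M$ is solid if $\operatorname{int}M\ne\emptyset$. All cones contain the origin. Given a convex cone $K\subset\mathbb R^p$, the set $M$ is free-disposal with respect to $K$ if $M+K=M$, and
$$K^+:=\{\lambda:\langle\lambda,y\rangle\ge0,\ \forall y\in K\},\qquad K^{+s}:=\{\lambda:\langle\lambda,y\rangle>0,\ \forall y\in K\setminus\{0\}\}.$$
A set-valued mapping is called open (resp. graph-convex) if its graph is open (resp. convex). We put $\inf\emptyset=+\infty$.

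Consider the problem
$$\operatorname{Min}\{f(x):x\in S\},\tag{P$_D$}$$
where $f:\mathbb R^n\to\mathbb R^p$, $\emptyset\ne S\subset\mathbb R^n$, and $D\neq\{0\}$ is a pointed closed convex cone in $\mathbb R^p$. We fix a point $x_0\in S$ and a mapping $C:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^p$ with nonempty values, and we define
$$F(x):=f(x)-f(x_0)+C(x,x_0),\qquad F(S):=\bigcup_{x\in S}F(x).$$
Let $\mathscr F(D)$ be the family of convex cones $K\subsetneq\mathbb R^p$ with $D\setminus\{0\}\subset\operatorname{int}K$. A subfamily $\mathscr B$ generates $\mathscr F(D)$ if for every $K\in\mathscr F(D)$ some $K'\in\mathscr B$ satisfies $K'\setminus\{0\}\subset\operatorname{int}K$.

**Definition 2.1** ([4, Definitions 3.2 and 4.2]).

(i) The point $x_0$ is a weak quasi efficient solution, written $x_0\in\mathrm{WQE}(f,S,C)$, if $C(x,x_0)$ is solid and $0\notin\operatorname{int}F(x)$ for all $x\in S\setminus\{x_0\}$.

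(ii) It is a Henig proper quasi efficient solution, written $x_0\in\mathrm{HQE}(f,S,C,D)$, if $x_0\in\mathrm{WQE}(f,S,C+K)$ for some $K\in\mathscr F(D)$.

In [4], notion (ii) is considered only when $C$ has free-disposal values with respect to $D$. We shall not need that restriction.

**Definition 2.2** ([4, Definition 5.1]). Let $K\subset\mathbb R^p$ be a convex cone.

(i) The function $f-f(x_0)$ is closely $K$-convex on $S$ if the following set has convex closure:
$$E_K:=\{(x,f(x)-f(x_0)+k):x\in S,\ k\in K\}.$$

(ii) The mapping $F$ is nearly $K$-subconvexlike on $S$ if $\operatorname{cl}\operatorname{cone}(F(S)+K)$ is convex.

(iii) For solid $K$, the mapping $F$ is generalized $K$-subconvexlike on $S$ if $\operatorname{cone}F(S)+\operatorname{int}K$ is convex.

For $\lambda\in\mathbb R^p$ and $x\in S$, we deal with the inequalities
$$\langle\lambda,f(x)\rangle+\inf_{z\in C(x,x_0)}\langle\lambda,z\rangle\ge\langle\lambda,f(x_0)\rangle,\tag{2.1}$$
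$$\langle\lambda,f(x)\rangle+\inf_{z\in\operatorname{int}C(x,x_0)}\langle\lambda,z\rangle\ge\langle\lambda,f(x_0)\rangle.\tag{2.2}$$
They say that $\langle\lambda,\cdot\rangle$ is nonnegative on $F(x)$ and on $\operatorname{int}F(x)$, respectively. Thus (2.1) implies (2.2), and by continuity they are equivalent whenever
$$C(x,x_0)\subset\operatorname{cl}\operatorname{int}C(x,x_0).\tag{2.3}$$
Condition (2.3) holds if $C(x,x_0)$ is solid and convex, or free-disposal with respect to a solid convex cone. At $x=x_0$, inequality (2.1) means that $\lambda$ is nonnegative on $\operatorname{cone}C(x_0,x_0)$.

The only external result we use is the separation theorem [12, Theorem 11.2]: *if $W\subset\mathbb R^p$ is nonempty, open and convex and $0\notin W$, then there is $\lambda\in\mathbb R^p$ such that $\langle\lambda,w\rangle>0$ for all $w\in W$.* Both parts of the next lemma are well known.

**Lemma 2.1.** *(i) Let $M,U\subset\mathbb R^q$. If $\operatorname{cl}M$ is convex and $U$ is open and convex, then $M+U$ is open and convex.*

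*(ii) Let $W\subset\mathbb R^p$ be nonempty, open and convex, with $0\notin W$. If $W+K\subset W$ for a convex cone $K$, then some $\lambda\in K^+\setminus\{0\}$ is positive on $W$.*

*Proof.* (i) The sum is a union of translates of $U$, so it is open. If $w\in\operatorname{cl}M+U$, then the open set $w-U$ meets $\operatorname{cl}M$, and hence it meets $M$. Thus $M+U=\operatorname{cl}M+U$, which is convex.

(ii) Take $\lambda$ from the separation theorem and fix $w\in W$. For $k\in K$ we have $\langle\lambda,w+tk\rangle>0$ for all $t\geq0$, so $\langle\lambda,k\rangle\ge0$. □

## 3. LINEAR SCALARIZATION

We begin with the necessary conditions.

**Theorem 3.1.** *Let $K\subset\mathbb R^p$ be a convex cone. Assume that $\operatorname{int}C(\cdot,x_0)$ is open and graph-convex, that its values on $S$ are free-disposal with respect to $K$, and that one of these values is nonempty. Assume also that $0\notin\operatorname{int}C(x_0,x_0)$ and that $f-f(x_0)$ is closely $K$-convex on $S$.*

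*If $x_0\in\mathrm{WQE}(f,S,C)$, then there exists $\lambda\in K^+\setminus\{0\}$ such that (2.2) holds for all $x\in S$.*

*Proof.* The set $U:=\{(-x,z):x\in\mathbb R^n,\ z\in\operatorname{int}C(x,x_0)\}$ is open and convex. By Lemma 2.1(i), so is $E_K+U$, and therefore so is its slice
$$W:=\{y:(0,y)\in E_K+U\}=\bigcup_{x\in S}\big(f(x)-f(x_0)+K+\operatorname{int}C(x,x_0)\big)=\bigcup_{x\in S}\operatorname{int}F(x).$$
By the assumptions, $W\ne\emptyset$, $0\notin W$ and $W+K\subset W$. Lemma 2.1(ii) gives $\lambda\in K^+\setminus\{0\}$ that is positive on $W$, and (2.2) follows. □

**Theorem 3.2.** *Let $K\subset\mathbb R^p$ be a solid convex cone such that*
$$0\notin F(S)+\operatorname{int}K.\tag{3.1}$$
*Assume that, on $S$, the mapping $F$ is generalized $K$-subconvexlike, or nearly $P$-subconvexlike for a convex cone $P\subset K$. Then there exists $\lambda\in K^+\setminus\{0\}$, positive on $\operatorname{int}K$, such that (2.1) holds for all $x\in S$.*

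*Proof.* Put $P=\{0\}$ in the first case. The open set
$$W:=\operatorname{cone}(F(S)+P)+\operatorname{int}K$$
is convex, by assumption in the first case and by Lemma 2.1(i) in the second. Since $K+\operatorname{int}K\subset\operatorname{int}K$, we have $W+K\subset W$.

Suppose that $t(a+q)+k=0$ with $t\ge0$, $a\in F(S)$, $q\in P$ and $k\in\operatorname{int}K$. If $t=0$, then $0\in\operatorname{int}K$ and so $K=\mathbb R^p$. If $t>0$, then $-a=q+k/t\in\operatorname{int}K$. Both conclusions contradict (3.1), so $0\notin W$.

Lemma 2.1(ii) gives $\lambda\in K^+\setminus\{0\}$ such that $\langle\lambda,ta+k\rangle>0$ for all $t\ge0$, $a\in F(S)$ and $k\in\operatorname{int}K$. Taking $t=0$ shows that $\lambda$ is positive on $\operatorname{int}K$, and letting $t\to+\infty$ gives (2.1). □

The sufficient conditions require no convexity.

**Proposition 3.1.** *Let $\lambda\ne0$. If $C(x,x_0)$ is solid and (2.2) holds for all $x\in S\setminus\{x_0\}$, then $x_0\in\mathrm{WQE}(f,S,C)$.*

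*Proof.* If $0\in\operatorname{int}F(x)$ for some $x\in S\setminus\{x_0\}$, then $-\varepsilon\lambda\in\operatorname{int}F(x)$ for small $\varepsilon>0$. As $\langle\lambda,-\varepsilon\lambda\rangle<0$, this contradicts (2.2). □

We can now state the two characterizations.

**Theorem 3.3.** *Suppose that $D$ is solid, that $C(x,x_0)$ is solid for all $x\in S\setminus\{x_0\}$, that $0\notin\operatorname{int}C(x_0,x_0)$, and that one of the following conditions holds.*

*(A1) The mapping $\operatorname{int}C(\cdot,x_0)$ is open and graph-convex, its values on $S$ are free-disposal with respect to $D$, and $f-f(x_0)$ is closely $D$-convex on $S$.*

*(A2) The values of $C(\cdot,x_0)$ on $S$ are free-disposal with respect to $\operatorname{int}D\cup\{0\}$, and $F$ is generalized $D$-subconvexlike on $S$.*

*Then $x_0\in\mathrm{WQE}(f,S,C)$ if and only if there exists $\lambda\in D^+\setminus\{0\}$ such that (2.2) holds for all $x\in S\setminus\{x_0\}$.*

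*Moreover, under (A2), $\lambda$ can be chosen so that (2.1) holds for all $x\in S$. Under (A1), it can be chosen so that (2.2) holds for all $x\in S$, and hence (2.1) holds at every $x\in S$ that satisfies (2.3).*

*Proof.* Sufficiency is Proposition 3.1. Conversely, let $x_0\in\mathrm{WQE}(f,S,C)$.

Under (A1), apply Theorem 3.1 with $K=D$. That theorem leaves out only the case in which no set $C(x,x_0)$, $x\in S$, is solid. Then (2.2) is trivial, and Lemma 2.1(ii) with $W=\operatorname{int}D$ provides some $\lambda\in D^+\setminus\{0\}$.

Under (A2), for each $x\in S$ the set $F(x)+\operatorname{int}D$ is an open subset of $F(x)$, so it does not contain $0$. Apply Theorem 3.2 with $K=D$. □

**Theorem 3.4.** *Let $\mathscr B$ generate $\mathscr F(D)$. Suppose that $C(x_0,x_0)\cap(-\operatorname{int}K)=\emptyset$ for all $K\in\mathscr B$, and that $F$ is nearly $D$-subconvexlike on $S$. Then $x_0\in\mathrm{HQE}(f,S,C,D)$ if and only if there exists $\lambda\in D^{+s}$ such that (2.1) holds for all $x\in S$.*

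*Proof.* Let $x_0\in\mathrm{WQE}(f,S,C+K)$ with $K\in\mathscr F(D)$, and choose $K'\in\mathscr B$ with $K'\subset K$. For $x\in S\setminus\{x_0\}$, the set $F(x)+\operatorname{int}K'$ is an open subset of $F(x)+K$, so it does not contain $0$. For $x=x_0$, the same conclusion holds by assumption. Theorem 3.2, applied to $K'$ and $P=D$, gives $\lambda$ that satisfies (2.1) on $S$ and is positive on $\operatorname{int}K'\supset D\setminus\{0\}$.

Conversely, let $\lambda\in D^{+s}$ satisfy (2.1) on $S$. Then $\lambda\ne0$, the half-space $H:=\{y:\langle\lambda,y\rangle\ge0\}$ belongs to $\mathscr F(D)$, and $\lambda$ is nonnegative on each solid set $F(x)+H$, $x\in S$. Proposition 3.1, applied to $C+H$, gives $x_0\in\mathrm{WQE}(f,S,C+H)$. □

In [4, Theorem 5.1] and in case (A1) of [4, Theorem 5.3], inequality (2.1) is asserted without condition (2.3). The next example shows that this is not possible.

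**Example 3.1.** Take $n=p=1$, $S=\mathbb R$, $K=D=\mathbb R_+$, $f=0$, $x_0=0$ and
$$C(x,u)=\{-1\}\cup[0,+\infty),\qquad\forall x,u\in\mathbb R.$$
Then $\operatorname{int}C(x,u)=(0,+\infty)$, $E_D=\mathbb R\times\mathbb R_+$ and $\operatorname{int}S\ne\emptyset$. All assumptions of [4, Theorem 5.1] and of case (A1) of [4, Theorem 5.3] are fulfilled, and $x_0\in\mathrm{WQE}(f,S,C)$. However, every $\lambda\in D^+\setminus\{0\}$ is positive, and (2.1) becomes $-\lambda\ge0$, which is false.

The gap in the original proof is at [4, (5.4)]. That inequality is written for the points of $-C(u,x_0)$, although only the graph of $-\operatorname{int}C(\cdot,x_0)$ has been separated. What that argument establishes is (2.2).

**Remark 3.1.** The results above cover those of [4] as follows.

(i) Theorem 3.1 is the corrected form of [4, Theorem 5.1]. The latter also assumes that $\operatorname{int}S\ne\emptyset$ or that $C(x,x_0)$ is solid for all $x\in\mathbb R^n\setminus\{x_0\}$. Our nonemptiness assumption follows from the hypotheses made there. For $S\ne\{x_0\}$ it is part of Definition 2.1(i). For $S=\{x_0\}$ the second alternative must hold, and then graph-convexity makes $C(x_0,x_0)$ solid.

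(ii) Theorem 3.2 contains [4, Theorem 5.2]. Indeed, $F(x)+\operatorname{int}K\subset\operatorname{int}(F(x)+K)$, so the hypotheses $x_0\in\mathrm{WQE}(f,S,C+K)$ and $C(x_0,x_0)\cap(-\operatorname{int}K)=\emptyset$ imply (3.1).

(iii) Since (2.1) implies (2.2), Theorem 3.3 contains case (A2) of [4, Theorem 5.3] as printed, including the extension to $x=x_0$. It gives the corrected form of case (A1) without the qualification condition recalled in (i). It also gives the printed form of that case whenever the solid values of $C(\cdot,x_0)$ on $S$ satisfy (2.3).

(iv) Theorem 3.4 is [4, Theorem 5.4] without its free-disposal assumption.

**Remark 3.2.** We finally compare the two proofs.

(i) In Theorem 3.1, passing to the slice eliminates the decision variable before anything is separated. Hence no multiplier on $\mathbb R^n$ appears, and $\lambda\ne0$ is automatic. Sums and slices of graphs are familiar devices in convex analysis. A related result is the near convexity of sums of set-valued mappings under a relative interior condition [11]. Here the openness of one summand makes such a condition unnecessary.

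(ii) Theorem 3.2 treats both subconvexlikeness notions at once. Thus their equivalence, which is quoted in [4, Remark 5.1] and used in the original proof, is not required.

(iii) Proposition 3.1 replaces the route through [4, Theorem 3.1, Propositions 5.1 and 5.2, and Corollary 5.2], together with the dual description of $\operatorname{int}D$ on which it relies.
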